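# Output Regulation by Continuous Periodic Feedback for Multivariable Control-Affine Systems: A Separation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact output regulation, from a prescribed compact set of initial states, for smooth control-affine plants driven by a nonlinear exosystem evolving in a compact set. Regulators are finite-dimensional, continuous and periodic in time. They must create an asymptotically stable compact steady state on which the feedback is a Lipschitz function of the closed-loop state. We prove that an output-feedback regulator exists if and only if the problem is solved by a regulator that may read finitely many Lie derivatives of the output and whose steady state is locally detectable from the actual input and output. For observable analytic systems, the latter regulator may read the full state. The theorem requires no normal form, minimum-phase, immersion or uniform observability assumption. The numbers of inputs and measurements are arbitrary, and the measurements need not vanish at the steady state. The proof establishes existence and is not fully constructive.

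## I. Introduction

For linear systems, the existence of an output regulator was characterized in the 1970s [2], [3]. The answer has two parts. A control condition says that the problem could be solved if the states of plant and exosystem were measured, and a detectability condition says that the actual measurements suffice. Isidori and Byrnes [4] extended this separation to nonlinear systems near an equilibrium with detectable linearization. For large sets of initial conditions, necessary conditions are known [5], but to our knowledge there is no comparable characterization.

Most nonlocal results follow one of two routes. The first uses a normal form and a stability property of the zero dynamics [6], [7]. Along this route, Marconi, Praly and Isidori [7] removed all immersion assumptions by allowing the regulator to be merely continuous. Their plant has one input and is minimum-phase with respect to a measured variable that vanishes at the steady state. Multivariable and recent developments also rely on special structures [8]–[10].

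The second route combines a state feedback with an observer, under convergence [11] or uniform observability assumptions [12]. Uniform observability is particularly restrictive in regulation, because the exosystem contains the uncertain parameters, and these are often unobservable precisely when the error is zero. The separation results we know of that avoid it concern equilibria. They are local [13], practical [14], require observability at the target [15], or treat particular classes of systems [16].

Bin and Marconi [1] singled out two features that a multivariable theory must accommodate: more inputs than errors, and measurements that are needed for stabilization but do not vanish at the steady state (see also [17]). Their postprocessing regulator handles both, for minimum-phase partial normal forms with at least as many inputs as outputs and a positivity condition on the high-frequency gain. It leads, however, to a *chicken-egg dilemma*. The signal to be generated by the internal model depends on the stabilizer, whose gains depend on the internal model. The regulation they obtain is therefore approximate in general, and they ask for designs that go beyond high gain and minimum phase.

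In this paper we give a necessary and sufficient condition for exact regulation of smooth control-affine plants, within the class of continuous periodic regulators whose feedback is Lipschitz on the steady state. Call a regulator *virtual* if it may read finitely many iterated Lie derivatives of the output. Call its steady state *detectable* if no other nearby trajectory produces steady-state inputs and outputs over the whole past. Theorem 1 states that an output-feedback regulator exists exactly when a virtual regulator with a detectable steady state exists. Detectability is only local, while the set of initial conditions is arbitrary. For observable analytic systems, "virtual" can be replaced by "full-information".

We verify the condition in two settings. The first covers stabilizable, detectable and nonresonant plants, possibly nonminimum-phase, driven by recurrent exosystems. The second is the class of [1], with smooth data and with the positivity condition replaced by a rank condition. We also exhibit a solvable problem for which no steady-state input can be a function of the exosystem state.

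Our regulator is not of the postprocessing type. Its internal model is driven by all inputs and measurements, and it both *generates* the steady-state signals and *recognizes* them. The degree to which recognition fails sets the authority of the stabilizer and the amplitude of a probing signal. Both vanish at the steady state, so the internal model can be fixed before they are tuned, and no circularity arises.

Several ingredients come from earlier work. Generating signals by a linear filter and a continuous output map is due to [7], [19], and rests on a genericity argument of Coron [13]. Our detectability condition extends the zero-detectability used for equilibria in [13], [16], [18]. Recovering Lie derivatives by signal injection is the idea of virtual measurements [21]. The main new steps are the recognition property, which we prove by a probabilistic argument in the style of [20], and its use to turn approximate estimation into exact regulation.

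The result has limits. It reduces output feedback to a virtual design, which must still be found. Uncertainties must be included in the exosystem, and we claim no exact regulation under unstructured perturbations (cf. [22]). Finally, some functions in the regulator are obtained by compactness arguments.

*Notation.* We let $\mathbb T:=\mathbb R/\mathbb Z$ and identify functions on $\mathbb T$ with 1-periodic functions. We write $|\cdot|$ for the maximum norm, $\operatorname{sat}_c$ for the componentwise projection onto $[-c,c]$, and $S^\circ$ for the interior of $S$. If $\gamma$ is bounded and continuous, $\gamma_r$ denotes its convolution with a standard mollifier of radius $r>0$, and $\gamma_r:=\gamma$ for $r\le0$.

Differential equations have continuous right-hand sides, and stability notions refer to all maximal solutions. The domain of attraction of an asymptotically stable compact set is open, and solutions from its compact subsets are uniformly bounded and converge uniformly [23, Ch. 7]. In particular:

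**(A)** A solution that stays in a compact subset of the domain of attraction on a half-line $(-\infty,t_0]$ lies in the asymptotically stable set.

## II. The Framework

We consider systems of the form

$$
\dot w=s(w),\qquad \dot x=f(w,x)+b(w,x)u,\qquad y=h(w,x),\qquad e=h_e(w,x),\tag{1}
$$

with $C^\infty$ data, input $u\in\mathbb R^{n_u}$, measurement $y\in\mathbb R^{n_y}$ and regulation error $e$. Typically $y=(e,y_a)$, but this is not required. The exosystem state $w$ ranges in a compact forward-invariant set $W$. We set $z:=(w,x)\in Z:=W\times\mathbb R^{n_x}$ and write

$$
\dot z=g_0(z)+\sum_{i=1}^{n_u}g_i(z)u_i .
$$

Topological notions are relative to $Z$. We denote by $\Theta_N(z)$ the vector of all Lie derivatives

$$
L_{g_{i_j}}\cdots L_{g_{i_1}}h(z),\qquad 0\le j\le N,\quad i_1,\dots,i_j\in\{0,\dots,n_u\}.
$$

A *regulator* is a system

$$
\dot\xi=\alpha(t,\xi,\Theta(z)),\qquad u=\beta(t,\xi,\Theta(z)),\qquad \xi\in\mathbb R^{n_\xi},\tag{2}
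$$

with $n_\xi\ge0$ and with $\alpha,\beta$ continuous and 1-periodic in $t$. It is an *output-feedback* regulator if $\Theta=h$, a *virtual* regulator if $\Theta=\Theta_N$ for some $N$, and a *full-information* regulator if $\Theta(z)=z$. Fix a nonempty compact set $Z_0\subset Z$.

**Definition 1.** The regulator *solves the problem on $Z_0$*, with *steady state* the compact set $\mathcal A\subset\mathbb T\times Z\times\mathbb R^{n_\xi}$, if:

- a. $\mathcal A$ is asymptotically stable for (1), (2), and its domain of attraction contains $\mathbb T\times Z_0\times\{\xi_0\}$ for some $\xi_0$.
- b. $e=0$ on $\mathcal A$, and through each point of $\mathcal A$ passes a solution defined on $\mathbb R$ and lying in $\mathcal A$. These are the *steady-state solutions*.
- c. The restriction to $\mathcal A$ of $(t,z,\xi)\mapsto(\alpha,\beta)(t,\xi,\Theta(z))$ is Lipschitz in $(z,\xi)$, uniformly in $t$.

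**Remark 1.** Item c holds for every locally Lipschitz regulator, but it does not require $\alpha$ and $\beta$ to be Lipschitz in their own arguments. Since the domain of attraction is open, an affine change of the coordinates $\xi$ allows $\{\xi_0\}$ to be replaced by any prescribed compact set.

**Definition 2.** The steady state $\mathcal A$ is *detectable* if it has a neighborhood $\mathcal N$ with the following property. Let $(z^\star,\xi^\star)$ be a steady-state solution with input $u^\star$. Let $z$ be a solution of (1) on $(-\infty,t_0]$, with input $u^\star$, such that

$$
h(z(t))=h(z^\star(t)),\qquad (t,z(t),\xi^\star(t))\in\mathcal N,\qquad\forall t\le t_0 .
$$

Then, on this half-line, $(z,\xi^\star)$ is a steady-state solution and $u^\star=\beta(t,\xi^\star,\Theta(z))$.

We do not ask that $z=z^\star$. Different steady-state solutions may be indistinguishable, and the exosystem need not be detectable.

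**Remark 2.** Suppose that a full-information regulator solves the problem. Let $Z_1\subset Z$ be a compact set whose interior contains the $z$-components of $\mathcal A$ and of all solutions from the initial set. Suppose that $\alpha$ and $\beta$ take equal values at any two points of $Z_1$ with the same $\Theta_N$. Then, by Tietze's theorem, they agree over $Z_1$ with a virtual regulator. The latter solves the problem with the same steady state, and detectability is unaffected.

## III. An Output-Feedback Regulator

### A. The Regulator Structure

Suppose that a virtual regulator solves the problem with a detectable steady state $\mathcal A$. We regard $\xi$ as an additional measured state of the plant and $\dot\xi$ as an additional input, and we keep the symbols $z,u,y,Z$ for the augmented system. An output-feedback regulator for this system, together with the integrators $\xi$, is one for (1). The virtual regulator is now a static law

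$$
u=k(t,z)=\kappa(t,\Theta_N(z)),\qquad z\in\mathbb R^n,\quad N\ge1.\tag{3}
$$

We call $\zeta:=(u,y)$ the *signal* of a solution.

Let $S$ be the initial set in Definition 1a. Inside the domain of attraction, fix a compact neighborhood $S_1$ of $S$ and a compact neighborhood $\mathcal N$ of $\mathcal A$ as in Definition 2. The lemmas of this section are proved in the Appendix.

**Lemma 1.** *There exist a compact set $K\supset\mathcal N$ and $\delta_0,T>0$ such that every solution of the plant starting in $S_1$, as long as $|u-k|\le\delta_0$, stays in $K^\circ$ and, after $T$ units of time, in $\mathcal N^\circ$.*

Fix $c>\max_K|k|$. Saturating $\kappa$ does not change $k$ on $K$, so we assume $|\kappa|\le c$. A solution of the plant is *admissible* if $(t,z)\in K$ and its input is continuous with $|u|\le c+1$.

The regulator has state $(\eta,r,X)$, initial state $(0,1,0)$, and equations

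$$
\begin{aligned}
\dot\eta&=F\eta+G(t)\zeta,\\
\dot r&=-r+\mu(t,\zeta,\eta),\\
\dot X&=\Psi(t,\sigma,\dot\sigma,X,\zeta),\\
u&=\gamma^u_r(t,\eta)+\operatorname{sat}_{\rho(r)}\big(v-\gamma^u_r(t,\eta)\big)+P(t,\sigma).
\end{aligned}\tag{4}
$$

Here $\sigma=\sigma(r)$, $\dot\sigma=\sigma'(r)(\mu-r)$ and $v=V(\sigma,X)$. The last two terms of $u$ are zero for $r\le0$. Since $u$ depends only on $(t,\eta,r,X)$, there is no algebraic loop.

The system $\eta$ is the internal model, and $r$ records how far the recent signal is from a steady-state signal. The system $X$ uses the probe $P$ to produce an estimate $v$ of $k$.

### B. The Internal Model

If $F$ is Hurwitz and $\zeta$ is bounded on $(-\infty,t]$, let

$$
\eta[\zeta](t):=\int_{-\infty}^te^{F(t-\tau)}G(\tau)\zeta(\tau)\,d\tau .
$$

Let $\mathcal G$ be the set of all triples $(t\bmod1,\zeta(t),\eta[\zeta](t))$ with $\zeta$ a steady-state signal.

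**Proposition 1.** *There exist a Hurwitz matrix $F$ of order $3(2n+1)(4n+3)$, a continuous periodic matrix $G$, and a bounded continuous map $\gamma$, periodic in $t$, such that $\mathcal G$ is compact and:*

- *a. Every steady-state signal satisfies $\zeta(t)=\gamma(t,\eta[\zeta](t))$.*
- *b. If a bounded continuous $\zeta$ on $(-\infty,t_0]$ satisfies $(t,\zeta(t),\eta[\zeta](t))\in\mathcal G$ for all $t\le t_0$, then it is the restriction of a steady-state signal.*

Item a is the internal model property. Item b is the recognition property, and it needs a separate argument. Since $\gamma$ is only continuous, a trajectory could in principle slide within $\mathcal G$ from one steady-state solution to another.

We let $\gamma^u$ be the $u$-component of $\gamma$, saturated at level $c$, and define

$$
\mu(t,\zeta,\eta):=\min\{1,\operatorname{dist}((t,\zeta,\eta),\mathcal G)\}.
$$

Fix a closed ball $H$ containing every solution $\eta$ that is driven by an admissible solution and either starts at $0$ or is bounded on a half-line $(-\infty,t_0]$.

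### C. Tuning the Stabilizer

The next lemma determines how much authority the stabilizer needs and how accurate it must be. Let $r_0:=e^{-2(T+2)}$.

**Lemma 2.** *There exist a class-$K$ function $\delta\le\delta_0$ and a continuous function $\rho$, smooth and positive on $(0,\infty)$, with $\rho(0)=0$ and $\rho\ge2c$ on $[r_0,\infty)$, such that the following hold. Let $\bar r\in(0,1]$, and consider an admissible solution and a corresponding solution $\eta$ with values in $H$.*

- *a. If $(\tau,z(\tau))\in\mathcal N$ on $I:=[t-\frac12\log(1/\bar r),t]$ and $\int_Ie^{\tau-t}\mu\,d\tau\le\bar r$, then*

$$
|k(t,z(t))-\gamma^u_{\bar r}(t,\eta(t))|\le\rho(\bar r).
$$

- *b. If $(\tau,z(\tau))\in\mathcal N$ and $|u-k|\le\delta(\bar r)$ on $(-\infty,t]$, then $\mu\le\bar r/2$ at time $t$.*

The estimator must become arbitrarily accurate as the probe fades, while keeping a fixed dimension and a continuous vector field.

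**Lemma 3.** *There exist $\sigma_0\in(0,1)$, a nondecreasing function $\varpi$ with $\varpi(0^+)=0$, continuous periodic maps $P,\Psi$ defined for $\sigma\in[0,\sigma_0]$, and a map $V$ defined for $\sigma\in(0,\sigma_0]$, such that:*

- *a. $|P|\le\sigma$, $|V|\le c$, and $\Psi=-X$ at $\sigma=0$. All three maps are locally Lipschitz where $\sigma>0$.*
- *b. Let $\sigma(\cdot)$ be $C^1$ with $|\dot\sigma|\le1$. Let $X$ be driven by an admissible solution, and either start at $0$ or be bounded on $(-\infty,t]$. Then $|X|\le2\sigma$, and $|\dot v|\le2c\sigma^{-2}$ almost everywhere on $\{\sigma>0\}$.*
- *c. Suppose in addition that $\sigma(t)>0$ and that, on $[t-\sigma(t)/2,t]$, the function $u_0:=u-P$ is Lipschitz with $|\dot u_0|\le2c\sigma^{-2}$. Then $|v(t)-k(t,z(t))|\le\varpi(\sigma(t))$.*

It remains to choose $\sigma(r)$. Let $\sigma_1\in(0,\sigma_0]$ be such that solutions from $S$ with $|u|\le c+1$ stay in $S_1$ for $\sigma_1$ units of time. For $r\in(0,1]$, let $\Lambda(r)$ be a continuous bound on the time derivatives of $\gamma^u_r(t,\eta)\pm\rho(r)$, valid for admissible signals, $\eta\in H$ and $|\dot r|\le1$.

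Take $\sigma\in C^1(\mathbb R)$, zero for $r\le0$, smooth and positive for $r>0$, with $\sigma\le\sigma_1$ and $|\sigma'|\le1$, and so small that

$$
\sigma(r)^2\Lambda(r)\le2c,\qquad \sigma(r)+\varpi(\sigma(r))\le\delta(r),\qquad\forall r\in(0,1].\tag{5}
$$

Such a function exists, because (5) only imposes an upper bound that is bounded away from zero on compact subsets of $(0,1]$.

### D. Asymptotic Performances

The following is the main result of the paper.

**Theorem 1.** *For system (1) and a compact set $Z_0\subset Z$, the following are equivalent:*

1. *An output-feedback regulator solves the problem on $Z_0$ in the sense of Definition 1.*
2. *A virtual regulator solves the problem on $Z_0$, in the same sense, with a detectable steady state.*

*If 2 holds, the regulator (4) solves the problem and has the same steady-state trajectories and inputs of the plant as the virtual regulator. It is locally Lipschitz in its state and in $y$ on the forward-invariant half-space $r>0$, so the closed-loop solutions from the initial set are unique.*

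The order of (4) depends only on $N$ and on the dimensions of the plant, the exosystem and the virtual regulator. The design is sequential: first $k$, then $(F,G,\gamma)$, then $(\rho,\delta)$, and finally $\sigma$.

Call (1) *observable* if any two distinct states in $Z$ give different outputs under *some* input. The input may depend on the pair and need not be a steady-state input.

**Corollary 1.** *Let $s,f,b,h$ be real analytic and let (1) be observable. Then an output-feedback regulator solves the problem on $Z_0$ if and only if a full-information regulator solves it with a detectable steady state.*

## IV. Example

Consider

$$
\begin{aligned}
&\dot w_1=w_3w_2,\qquad \dot w_2=-w_3w_1,\qquad \dot w_3=\dot w_4=0,\\
&\dot x_1=x_1+x_2+\sin w_1,\qquad \dot x_2=\exp(w_1)+w_4u,\\
&e=x_2,\qquad y=(e,y_a),\qquad y_a=x_1^2,
\end{aligned}
$$

with $W=\{w_1^2+w_2^2\le1,\ 1\le w_3\le2,\ 1\le|w_4|\le2\}$. The frequency and the control direction are unknown. The zero dynamics is unstable and invisible in $e$, so $y_a$ is indispensable. There are more measurements than inputs, and $e$ and $y_a$ cannot both vanish identically unless $w_1\equiv0$.

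Let

$$
\pi(w):=-\int_0^\infty e^{-\tau}\sin w_1(\tau)\,d\tau,\qquad
k(z):=-\frac{\exp(w_1)+4(x_1-\pi(w))+3x_2}{w_4},
$$

where $w(\tau)$ is the exosystem solution starting at $w$. Under $u=k(z)$, the pair $(x_1-\pi(w),x_2)$ obeys a linear equation with the Hurwitz matrix $\left(\begin{smallmatrix}1&1\\-4&-3\end{smallmatrix}\right)$. Thus $k$ solves the full-information problem on every compact set.

The value of $k$ is not determined by the signal of a solution. For instance, if $w_1\equiv x_2\equiv0$, the solutions $x_1=\pm e^t$ give the same signal. It is, however, determined by $\Theta_4$. Indeed,

$$
L_{g_1}e=w_4,\qquad L_{g_1}L_{g_0}y_a=2w_4x_1,
$$

and $L_{g_0}^je$, $j=1,\dots,4$, give $w_1$ and its first three derivatives. These determine the function $w_1(\cdot)$, hence $\pi(w)$. So Remark 2 applies.

To check detectability, let $z$ have the signal of a steady-state solution with exosystem state $w'$. Then $x_2=0$ and $x_1=\pi(w)+Ce^t$ for some constant $C$, while $x_1^2=\pi(w')^2$. The almost periodic function $\pi(w)^2-\pi(w')^2$ tends to zero as $t\to-\infty$, so it vanishes. Hence $C(2\pi(w)+Ce^t)\equiv0$, and periodicity of $\pi(w)$ gives $C=0$. Moreover, $\dot x_2=0$ gives $u=k(z)$. By Theorem 1, the output-feedback problem is solvable on every compact set.

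With the sensor $y_a=x_1x_2$ instead, the same virtual regulator exists, because $L_{g_1}y_a=w_4x_1$. Yet no output-feedback regulator exists. Adding $Ce^t$ to $x_1$ in a steady-state solution would leave the signal unchanged and give an unbounded closed-loop solution, for arbitrarily small $C$.

## V. Proofs

### A. Proof of Proposition 1

Let $A_0:=\{a\in\mathbb R^n:(0,a)\in\mathcal A\}$ and $M:=2n+1$. By Definition 1c and Gronwall's lemma, solutions within $\mathcal A$ are unique in both time directions. The signal $\zeta^a$ of the steady-state solution through $(0,a)$ satisfies

$$
|\zeta^a(t)-\zeta^{a'}(t)|\le Le^{L|t|}|a-a'|\tag{6}
$$

for some $L>0$. The family $\{\zeta^a\}$ is uniformly bounded and invariant under integer time shifts.

*Step 1: choice of the decay rates.* For $\lambda\in(0,e^{-L})$, let

$$
R_\lambda\zeta(\tau):=\sum_{j\ge0}\lambda^j\zeta(\tau-j).
$$

We claim that there are $\lambda_1,\dots,\lambda_M$ such that, with $R_i:=R_{\lambda_i}$, for every nondegenerate interval $J$,

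$$
R_i\zeta^a=R_i\zeta^{a'}\text{ on }J\text{ for all }i
\quad\Longrightarrow\quad
\zeta^a=\zeta^{a'}\text{ on }\overline J-j\text{ for all integers }j\ge0.\tag{7}
$$

The argument is that of [13], [19]. Fix a rational $\tau$, and let $\Phi(a,a',\lambda)$ be one component of $R_\lambda(\zeta^a-\zeta^{a'})(\tau)$. It is a power series in $\lambda$. By (6), it and all its $\lambda$-derivatives are locally Lipschitz in $(a,a',\lambda)$.

If $\Phi(a,a',\cdot)\not\equiv0$, each of its zeros lies in one of the sets

$$
E_l:=\{\partial_\lambda^l\Phi=0,\ \partial_\lambda^{l+1}\Phi\ne0\},\qquad l\ge0.
$$

By the mean value theorem, $E_l$ is locally the graph of a Lipschitz function of $(a,a')$, defined on a subset of $\mathbb R^{2n}$. Hence the $M$-tuples consisting of zeros of a single nontrivial series $\Phi(a,a',\cdot)$ lie in countably many Lipschitz images of subsets of $\mathbb R^{2n}$. They form a null set in $\mathbb R^M$.

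Choose a tuple outside these null sets, for all rational $\tau$ and all components. Then (7) holds at rational points, and everywhere by continuity.

*Step 2: choice of the gains.* Define

$$
\phi_i(\tau):=\lambda_i^\tau(1-\cos2\pi\tau),\qquad \mathcal H:=L^2(\mathbb T;\mathbb R^{M(n_u+n_y)}).
$$

Let $\mathcal W_t\zeta\in\mathcal H$ be the periodic extension of

$$
\tau\mapsto\big(\phi_i(t-\tau)R_i\zeta(\tau)\big)_{i=1}^M,\qquad \tau\in[t-1,t].
$$

Since $\phi_i(\tau+j)=\lambda_i^j\phi_i(\tau)$, every continuous periodic $\psi=(\psi_1,\dots,\psi_M)$ satisfies

$$
\langle\psi,\mathcal W_t\zeta\rangle=\sum_{i=1}^M\int_{-\infty}^t\phi_i(t-\tau)\psi_i(\tau)^\top\zeta(\tau)\,d\tau.\tag{8}
$$

Let $\mathcal O\subset\mathcal H$ be the set of all $\mathcal W_t(\zeta^a-\zeta^{a'})$. By shift invariance it suffices to take $t\in[0,1]$. By (6) and $\phi_i(0)=\phi_i(1)=0$, the set $\mathcal O$ is a Lipschitz image of $[0,1]\times A_0^2\subset\mathbb R^M$.

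Let $(\mathbf e_l)_{l\ge1}$ be the trigonometric orthonormal basis of $\mathcal H$, ordered by frequency, and define the norm

$$
\|\omega\|_*^2:=\sum_{l\ge1}l^{-4}\langle\mathbf e_l,\omega\rangle^2 .
$$

We claim that there are continuous periodic functions $\psi^1,\dots,\psi^{2M+1}$ and $c_0>0$ such that

$$
\max_j|\langle\psi^j,\omega\rangle|\ge c_0\|\omega\|_*^2,\qquad\forall\omega\in\mathcal O.\tag{9}
$$

Take $\psi^j=\sum_ll^{-2}\mathbf g_{jl}\mathbf e_l$, with $\mathbf g_{jl}$ independent standard Gaussian variables. Almost surely these series converge uniformly. Each $\langle\psi^j,\omega\rangle$ is a centered Gaussian variable with variance $\|\omega\|_*^2$.

For $\epsilon=2^{-m}$, cover $\mathcal O_\epsilon:=\{\omega\in\mathcal O:\|\omega\|_*\ge\epsilon\}$ by $O(\epsilon^{-2M})$ balls of $\mathcal H$ with radius $\epsilon^2$ and centers in $\mathcal O_\epsilon$. For a fixed integer $C$, the probability that some center satisfies $\max_j|\langle\psi^j,\omega\rangle|\le(C+1)\epsilon^2$ is

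$$
O(\epsilon^{-2M}\epsilon^{2M+1})=O(\epsilon).
$$

By the Borel–Cantelli lemma, almost surely this happens for only finitely many $m$, for every $C$. Fix such a realization and take $C\ge\max_j\|\psi^j\|_{\mathcal H}$. Then $\max_j|\langle\psi^j,\omega\rangle|\ge\epsilon^2$ on $\mathcal O_\epsilon$ for all small dyadic $\epsilon$. Since $\mathcal O$ is bounded, (9) follows.

*Step 3: the filter and item a.* Each $\phi_i$ is the impulse response of a Hurwitz linear system of order three. For each pair $(i,j)$, take a copy of this system with input $\psi^j_i(t)^\top\zeta$. These copies define $(F,G)$, of order $3M(2M+1)$. By (8), there is a matrix $C_0$ such that

$$
C_0\eta[\zeta](t)=\big(\langle\psi^j,\mathcal W_t\zeta\rangle\big)_j,\qquad
C_0e^{F\tau}G(t)=O(\tau^2)\quad\text{for }|\tau|\le1.\tag{10}
$$

The map $(t,a)\mapsto\eta[\zeta^a](t)$ is continuous, so $\mathcal G$ is compact.

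If $\eta[\zeta^a](t)=\eta[\zeta^{a'}](t)$, then (9) and (10) give $\mathcal W_t(\zeta^a-\zeta^{a'})=0$, and (7) gives $\zeta^a(t)=\zeta^{a'}(t)$. Thus $\mathcal G$ is the graph of a function of $(t,\eta)$, which is continuous by compactness. A bounded continuous extension is the required $\gamma$.

*Step 4: item b.* For each $t\le t_0$, choose $a_t\in A_0$ with

$$
\zeta(t)=\zeta^{a_t}(t),\qquad \eta[\zeta](t)=\eta[\zeta^{a_t}](t).
$$

No regularity of $t\mapsto a_t$ is needed.

Let $t<t'\le t_0$ with $t'-t<1$. Integrating the filter backward from $\eta[\zeta-\zeta^{a_{t'}}](t')=0$ and using (10), we obtain

$$
C_0\eta[\zeta-\zeta^{a_{t'}}](t)=O((t'-t)^3).
$$

Since $\eta[\zeta-\zeta^{a_t}](t)=0$, inequality (9) yields

$$
\|\mathcal W_t(\zeta^{a_t}-\zeta^{a_{t'}})\|_*=O((t'-t)^{3/2}).\tag{11}
$$

Fix $t_1<t_2\le t_0$ with $t_2-t_1<1$, and a smooth function $\varphi$ with compact support in $(t_2-1,t_1)$. For $t\in[t_1,t_2]$, the periodic extensions of $\varphi/\phi_i(t-\cdot)$ are bounded in $C^2$. Pairing with them is therefore uniformly bounded with respect to $\|\cdot\|_*$. By (11), the function

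$$
t\mapsto\int\varphi(\tau)^\top R_i\zeta^{a_t}(\tau)\,d\tau
$$

has increments $O(|t'-t|^{3/2})$ on $[t_1,t_2]$, so it is constant. Hence $R_i\zeta^{a_{t_1}}=R_i\zeta^{a_{t_2}}$ on $(t_2-1,t_1)$. By (7),

$$
\zeta^{a_{t_1}}=\zeta^{a_{t_2}}\quad\text{on }[t_2-1,t_1]-j,\qquad j=0,1,\dots\tag{12}
$$

Now fix $\tau\le t_0$. By (12), the function $t\mapsto\zeta^{a_t}(\tau)$ is constant on each set $[\tau+j,\tau+j+1]\cap(-\infty,t_0]$, hence on $[\tau,t_0]$. Therefore

$$
\zeta(\tau)=\zeta^{a_\tau}(\tau)=\zeta^{a_{t_0}}(\tau).\qquad\blacksquare
$$

### B. Proof of Theorem 1

*Necessity.* An output-feedback regulator is a virtual regulator with $N=0$. Let $\mathcal N$ be a compact neighborhood of its steady state inside the domain of attraction. In the situation of Definition 2, the pair $(z,\xi^\star)$ solves the closed loop with input $u^\star$, because the regulator receives the same measurement. By (A), it lies in $\mathcal A$.

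*Sufficiency.* The regulator (4) is continuous, also at $r=0$, because $\rho(0)=\sigma(0)=0$. It always satisfies $|u|\le c+1$. It is locally Lipschitz in $(\eta,r,X,y)$ for $r>0$, and this half-space is forward invariant since $\dot r\ge-r$.

Let $\mathcal B$ be the set of points $(t,z(t),\eta[\zeta](t),0,0)$, where $z$ is a steady-state solution of (3) and $\zeta$ is its signal. This set is compact. By Proposition 1a, these curves solve (1), (4), with $u=k(t,z)$. Hence $\mathcal B$ satisfies items b and c of Definition 1, and it remains to prove item a.

*Step 1: an estimate on the input.* Consider a closed-loop solution that has $(\tau,z(\tau))\in K$ up to time $t$. Suppose that it is either bounded on $(-\infty,t]$, or started with $(\eta,r,X)=(0,1,0)$ at least $\sigma_1$ units of time before $t$. Then $\eta\in H$, $r\in[0,1]$, $|\dot r|\le1$ and $|\dot\sigma|\le1$.

Where $r>0$, each component of $u_0=u-P$ is the median of the corresponding components of

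$$
\gamma^u_r-\rho(r),\qquad v,\qquad \gamma^u_r+\rho(r).
$$

By (5) and Lemma 3b, $|\dot u_0|\le2c\sigma^{-2}$. If $r(t)>0$, then $\sigma>0$ on $[t-\sigma(t)/2,t]$, so Lemma 3c applies whether or not the saturation is active.

Moreover, $u_0$ is the projection of $v$ onto the cube with center $\gamma_r^u$ and radius $\rho(r)$. If this cube contains $k$, then $|u_0-k|\le|v-k|$. By (5), at time $t$,

$$
r>0\ \text{ and }\ |k-\gamma_r^u|\le\rho(r)\quad\Longrightarrow\quad|u-k|\le\delta(r).\tag{13}
$$

*Step 2: every bounded closed-loop solution on $(-\infty,t_0]$ with $(t,z)\in\mathcal N$ lies in $\mathcal B$.* Along such a solution,

$$
\eta=\eta[\zeta],\qquad r(t)=\int_{-\infty}^te^{\tau-t}\mu\,d\tau .
$$

If $r(t)>0$, Lemma 2a and (13) give $|u-k|\le\delta(r(t))$ at time $t$. If $r(t)=0$, Lemma 2a applies with every small $\bar r>0$ and gives $k=\gamma^u=u$ at time $t$.

Let $\bar r:=\sup_{t\le t_0}r(t)$, and suppose $\bar r>0$. Then $|u-k|\le\delta(\bar r)$ throughout. Lemma 2b gives $\mu\le\bar r/2$ throughout, so $\bar r\le\bar r/2$, a contradiction.

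Thus $r\equiv0$ and $u\equiv k$. By Lemma 3b, $X\equiv0$, and by (A), $(t,z)\in\mathcal A$. This proves the claim.

*Step 3: asymptotic stability.* Suppose that $\mathcal B$ is not stable. Then solutions starting arbitrarily close to $\mathcal B$ reach some distance $\epsilon>0$ from it. We may take $\epsilon$ so small that the closed $\epsilon$-neighborhood of $\mathcal B$ projects into $\mathcal N$.

Stop these solutions when they first reach distance $\epsilon$, and shift time by integers so that this occurs in $[0,1]$. By the Arzelà–Ascoli theorem, we obtain a solution in the closed $\epsilon$-neighborhood that ends at distance $\epsilon$. Either it is defined on a half-line, or it starts on $\mathcal B$ and can be continued backward within $\mathcal B$. Both cases contradict Step 2, so $\mathcal B$ is stable.

Next, consider a bounded forward-complete solution with $(t,z)\in\mathcal N$ for all large $t$. Each of its $\omega$-limit points lies on a bounded solution defined on $\mathbb R$ with $(t,z)\in\mathcal N$. By Step 2, the solution converges to $\mathcal B$. In particular, $\mathcal B$ is asymptotically stable.

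*Step 4: the domain of attraction.* Consider a solution starting at time $t_0$ in $S\times\{(0,1,0)\}$. It has $(t,z)\in S_1$ up to time $t_0+\sigma_1$. Let $t^*$ be the supremum of the times $t$ such that

$$
(\tau,z(\tau))\in K\ \text{ for }t_0\le\tau\le t,\qquad
(\tau,z(\tau))\in\mathcal N\ \text{ for }t_0+T+2\le\tau\le t.
$$

We claim that $|k-\gamma_r^u|\le\rho(r)$ on $[t_0+\sigma_1,t^*)$. If $r(t)\ge r_0$, this follows from $\rho\ge2c$. If $r(t)<r_0$, the bound $r(t)\ge e^{t_0-t}$ gives

$$
t-\tfrac12\log\frac1{r(t)}\ \ge\ t_0+\tfrac12\log\frac1{r(t)}\ \ge\ t_0+T+2,
$$

so Lemma 2a applies with $\bar r=r(t)$.

By (13), $|u-k|\le\delta_0$ on $[t_0+\sigma_1,t^*)$. Suppose that $t^*$ is finite. The solution is bounded up to $t^*$, so it extends beyond $t^*$. By Lemma 1, $(t^*,z(t^*))$ belongs to $K^\circ$, and also to $\mathcal N^\circ$ if $t^*\ge t_0+T+1$. This contradicts the definition of $t^*$.

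Hence $t^*=\infty$, and the solution converges to $\mathcal B$ by Step 3. $\blacksquare$

### C. Proof of Corollary 1

Necessity follows as in Theorem 1, since an output-feedback regulator is also a full-information regulator.

For analytic control-affine systems, two states are indistinguishable if and only if all iterated Lie derivatives of the output agree at them [24, Sec. 6.4]. The ring of analytic germs along a compact cube is Noetherian [25]. Hence the decreasing sets

$$
\{(z,z'):\Theta_N(z)=\Theta_N(z')\}
$$

become stationary on each compact set. By observability, $\Theta_N$ is injective on the set $Z_1$ of Remark 2 for some $N$. Remark 2 and Theorem 1 now give sufficiency. $\blacksquare$

## VI. On the Detectability Condition

### A. Plant Detectability and Nonresonance Imply Steady-State Detectability

Suppose that $W$ is invariant and that the exosystem is *pairwise recurrent*: for any two solutions $w,w'$ in $W$, there are $t_j\to-\infty$ with $(w(t_j),w'(t_j))\to(w(0),w'(0))$. This holds for constants and harmonic oscillators, also when the frequencies are among the unknown constants.

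**Assumption 1 (stabilizability).** There are a continuous map $\pi$ and a Lipschitz map $u^\star$ on $W$ such that $x=\pi(w)$, $u=u^\star(w)$ solves (1) with $e=0$. A continuous feedback $u=\kappa(\Theta_N(z))$, equal to $u^\star$ on the graph of $\pi$, makes this graph asymptotically stable with $Z_0$ in its domain of attraction.

For observable analytic systems, any continuous state feedback is allowed here, by the proof of Corollary 1. The next two assumptions are required for some $\epsilon>0$.

**Assumption 2 (detectability of the plant).** A solution on $(-\infty,0]$ with $|x-\pi(w)|\le\epsilon$, $u=u^\star(w)$ and $y=h(w,\pi(w))$ satisfies $x=\pi(w)$.

**Assumption 3 (nonresonance).** There is a function $\bar e(u,y)$, vanishing along steady-state signals, such that every solution on $\mathbb R$ with bounded continuous input, $|x-\pi(w)|\le\epsilon$ and $\bar e\equiv0$ satisfies $x=\pi(w)$ and $u=u^\star(w)$.

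For a square linear plant with $e$ measured, Assumption 3 holds with $\bar e=e$ when no zero lies on the imaginary axis. Unstable zeros are allowed.

**Corollary 2.** *If $W$ is invariant, the exosystem is pairwise recurrent and Assumptions 1–3 hold, then an output-feedback regulator solves the problem on $Z_0$.*

*Proof.* Let $(w,x)$ be a solution on a half-line, with $|x-\pi(w)|\le\epsilon$, whose signal is the steady-state signal associated with $w'$. Take $t_j$ as in the definition of pairwise recurrence.

A subsequence of $(w,x)(t_j+\cdot)$ converges to a solution $(w,\bar x)$ on $\mathbb R$, whose signal is again the steady-state signal of $w'$. By Assumption 3, $\bar x=\pi(w)$ and $u^\star(w')=u^\star(w)$. Thus $w$ and $w'$ have the same steady-state signal.

Assumption 2 now applies to the original solution and gives $x=\pi(w)$. The steady state is therefore detectable, and Theorem 1 applies. $\blacksquare$

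### B. Partial Normal Forms with Full-Rank Gain Admit a Detectable Steady State

Suppose, as in [1], that a subvector $(y^1,\dots,y^\ell)$ of $y$ contains $e$ and has a partial normal form. That is, there are smooth functions $\vartheta^i=(\vartheta^i_1,\dots,\vartheta^i_{N_i})$ of $z$, with $\vartheta^i_1=y^i$, such that

$$
\dot\vartheta^i_j=\vartheta^i_{j+1}+l^i_j(\vartheta^1,\dots,\vartheta^{i-1})\quad(j<N_i),\qquad
\dot\vartheta^i_{N_i}=q^i(z)+B^i(z)u,\tag{14}
$$

where the maps $l^i_j$ are linear. Stack the blocks as $\vartheta$, $q$ and $B$. The minimum-phase assumption of [1] is the estimate

$$
|x(t)|\le\beta_0(|x(0)|,t)+\rho_0\Big(\sup_{[0,t)}|w|\Big)+\rho_1\Big(\sup_{[0,t)}|\vartheta|\Big)\tag{15}
$$

along all solutions, with $\beta_0$ of class $KL$ and $\rho_0,\rho_1$ of class $K$. The positivity condition [1, Assumption 2] implies that $B$ has full row rank, which is all we need.

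**Corollary 3.** *If (14) and (15) hold and $B(z)$ has full row rank on $Z$, then the output-feedback problem is solvable on every compact $Z_0\subset Z$.*

*Proof.* We excite the redundant input directions with the continuous periodic signal

$$
d_i(t):=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ n_u)}2^{-j/2}\cos(2\pi2^jt),\qquad i=1,\dots,n_u .
$$

A lacunary series with frequencies $2^j$ that is differentiable at one point has coefficients $o(2^{-j})$ [26, Ch. V]. Hence no nontrivial linear combination of the $d_i$ is differentiable anywhere. A related use of roughness to identify coefficients appears in [27].

By the triangular structure of (14), there is a matrix $K_0$ such that $q+Bu=K_0\vartheta$ turns (14) into a Hurwitz linear system. With $B^+$ the pseudoinverse and $\Pi:=I-B^+B$, set

$$
k(t,z):=B^+(K_0\vartheta-q)+\Pi\,d(t).
$$

By induction in (14), the functions $\vartheta$, $q$ and $B$ are linear in $\Theta_N$ for some $N$. Thus $k$ satisfies the requirement of Remark 2.

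Under $u=k$, the variable $\vartheta$ decays exponentially. By (15), solutions from any compact set are uniformly bounded and enter a fixed compact set in uniform time. The $\Omega$-limit set $\mathcal A$ of a larger compact set is therefore compact, invariant and globally asymptotically stable [5]. On it, $\vartheta=0$ and hence $e=0$. Since $k$ is smooth in $z$, Definition 1 holds.

Let $z$ be bounded on a half-line and have the signal of a steady-state solution $z'$. All $y^i$ vanish, so (14) gives $\vartheta(z)=0$ and

$$
0=q(z)+B(z)u=q(z)-B(z)B^+(z')q(z')+\Gamma(t)d(t),\qquad \Gamma:=B(z)\Pi(z').
$$

Both $\Gamma$ and $\Gamma d$ are $C^1$ in time. Hence

$$
\tau\mapsto\Gamma(t)d(\tau)=\Gamma(\tau)d(\tau)-(\Gamma(\tau)-\Gamma(t))d(\tau)
$$

is differentiable at $\tau=t$, which forces $\Gamma(t)=0$.

Thus $\ker B(z')\subset\ker B(z)$. The two kernels have the same dimension, so $\Pi(z)=\Pi(z')$. It follows that $B(z)u=-q(z)$ and $\Pi(z)u=\Pi(z)d$, that is, $u=k(t,z)$. By (A), $z$ is a steady-state solution. So $\mathcal A$ is detectable, and Theorem 1 applies. $\blacksquare$

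### C. The Regulator Equations Need Not Provide a Detectable Steady State

With redundant inputs, it is not enough to look for steady states among the solutions of the classical regulator equations. Consider

$$
\dot w=0,\qquad \dot x=w_0+\bar w^\top u,\qquad y=e=x,\qquad w=(w_0,\bar w)\in W:=[-1,1]\times\mathbb S^2,\tag{16}
$$

with $u\in\mathbb R^3$. The regulator equations have the smooth solution $x=0$, $u=-w_0\bar w$.

**Proposition 2.** *The output-feedback problem for (16) is solvable on $W\times[-1,1]$. However, no output-feedback regulator solving it has a steady-state input of the form $u=u^\star(w)$.*

*Proof.* Solvability follows from Corollary 3. Suppose that $u=u^\star(w)$ on the steady state. Then $u^\star$ is defined on all of $W$, is continuous because its graph is compact, and satisfies $w_0+\bar w^\top u^\star(w)=0$.

By the necessity part of Theorem 1, the steady state is detectable. Hence there is $\epsilon>0$ such that $u^\star(w')=u^\star(w)$ whenever $|w'-w|\le\epsilon$ and $w_0'+\bar w'^\top u^\star(w)=0$. If $u^\star(w)$ has Euclidean norm at most one, it follows that $u^\star$ is constant on the connected set

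$$
\Sigma(w):=\{(-\bar w'^\top u^\star(w),\bar w'):\bar w'\in\mathbb S^2\}\subset W,
$$

which contains $w$ and meets $\{0\}\times\mathbb S^2$.

Now $u^\star(0,\cdot)$ is a continuous tangent vector field on $\mathbb S^2$, so it has a zero. By the previous paragraph, $u^\star=0$ on all of $\{0\}\times\mathbb S^2$. For small $w_0\ne0$, continuity and the same argument give $u^\star(w)=0$. This contradicts $w_0+\bar w^\top u^\star(w)=0$. $\blacksquare$

## VII. Conclusion

For smooth control-affine plants, and within the class of regulators specified by Definition 1, exact output-feedback regulation is equivalent to virtual regulation with a locally detectable steady state. For observable analytic systems, it is equivalent to full-information regulation with the same condition. Nonvanishing measurements, redundant inputs and unstable zero dynamics need no separate treatment, and the internal model is fixed before the stabilizer is tuned.

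The construction uses probing frequencies that grow without bound as the probing amplitude tends to zero, and we have not quantified its sensitivity to noise. It remains to determine when the regulator can be made Lipschitz at the steady state, when the clock can be removed, and whether item c of Definition 1 can be dropped.

## Appendix

### A. Proof of Lemma 1

Choose a compact neighborhood $\mathcal N_1$ of $\mathcal A$ from which all solutions under (3) stay in a compact subset of $\mathcal N^\circ$. Choose $T$ such that all such solutions from $S_1\cup\mathcal N_1$ lie in a compact subset of $\mathcal N_1^\circ$ after $T$ units of time. Let $K$ be a compact set whose interior contains $\mathcal N$ and the closure of the set reached by these solutions.

Consider solutions from $S_1\cup\mathcal N_1$ with $|u-k|\le\delta_0$, stopped after $T$ units of time or on reaching $\partial K$. By the Arzelà–Ascoli theorem, as $\delta_0\to0$ they accumulate only on solutions under (3). Hence, for small $\delta_0$, they stay in $K^\circ$, end in $\mathcal N_1$, and stay in $\mathcal N^\circ$ if they start in $\mathcal N_1$. Iterating over intervals of length $T$ proves the claim. $\blacksquare$

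### B. Proof of Lemma 2

*Item a.* Let $\tilde\rho(\bar r)\le2c$ be the supremum of $|k-\gamma^u_{\bar r}|$ at time $t$, over all solutions satisfying the hypotheses. It suffices to show that $\tilde\rho(\bar r)\to0$ as $\bar r\to0$, since $\rho$ can then be chosen as a suitable majorant.

Take such solutions with $\bar r_j\to0$ and, after integer shifts, final times $t_j\to t\in[0,1]$. Along a subsequence, $(z_j,\eta_j)(t_j+\cdot)$ converges locally uniformly on $(-\infty,0]$ to a limit $(z,\eta)(t+\cdot)$, and $\mu_j(t_j+\cdot)\to0$ almost everywhere.

By Proposition 1a, the shifted signals converge almost everywhere to $\zeta:=\gamma(\cdot,\eta)$. Moreover, $(\tau,\zeta(\tau),\eta(\tau))\in\mathcal G$ for almost all $\tau\le t$, and hence for all $\tau\le t$ by continuity. By dominated convergence, $z$ is a solution of the plant in $\mathcal N$ with signal $\zeta$, and $\eta=\eta[\zeta]$.

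By Proposition 1b, $\zeta$ is a steady-state signal. By detectability,

$$
k(t,z(t))=u(t)=\gamma^u(t,\eta(t)).
$$

Hence $|k-\gamma^u_{\bar r_j}|\to0$ at the final times, as required.

*Item b.* It suffices to show that $\mu_j(t_j)\to0$ for any sequence of solutions on $(-\infty,t_j]$, lying in $\mathcal N$, with $\eta_j\in H$ and $\sup|u_j-k|\to0$.

Passing to a subsequence as above gives a solution under (3) on a half-line, lying in $\mathcal N$. By (A), it is a steady-state solution. The shifted signals converge to its signal $\zeta$ boundedly and locally uniformly. Thus $\eta_j(t_j)\to\eta[\zeta](t)$, and $\mu_j(t_j)\to0$. $\blacksquare$

### C. Proof of Lemma 3

*The probe.* Take a smooth function $\varphi$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\varphi(\cdot-j)^2=1$. For $\omega\ge1$, define $p(t,\omega)\in\mathbb R^{n_u}$ by

$$
p_i(t,\omega):=\sqrt2\sum_{j\ge0}\varphi(\log_2\omega-j)\cos\big(2\pi(2i-1)2^jt\big).
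$$

For $l=1,\dots,N$, set

$$
\epsilon_l:=\sigma^{2\cdot6^{N-l}},\qquad p^l:=p(t,\epsilon_l^{-3}),\qquad P:=\sum_{l=1}^N\epsilon_lp^l,
$$

with $P(t,0):=0$. Then $\epsilon_{l-1}=\epsilon_l^6$, and $|P|\le\sigma$ if $\sigma_0$ is small.

*The filters.* Lie derivatives of order zero are estimated by $y$ itself. Given an estimate $\hat\theta$ of a scalar Lie derivative $\theta$ of order $l-1$, we estimate

$$
A:=L_{g_0}\theta,\qquad B:=(L_{g_1}\theta,\dots,L_{g_{n_u}}\theta)
$$

by

$$
\begin{aligned}
\dot{\bar\theta}&=\epsilon_l^{-4}(\hat\theta-\bar\theta),& D&:=\epsilon_l^{-4}(\hat\theta-\bar\theta),\\
\dot{\hat B}&=\epsilon_l^{-1}\big(\epsilon_l^{-1}D\,p^{l\top}-\hat B\big),& \hat A&:=D-\hat Bu.
\end{aligned}\tag{17}
$$

This defines an estimate $\hat\Theta$ of $\Theta_N$. We add

$$
\dot{\bar v}=\sigma^{-2}\big(\kappa_\sigma(t,\hat\Theta)-\bar v\big),\qquad v:=\operatorname{sat}_c\bar v.\tag{18}
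$$

Let $\chi$ collect all the states in (17), (18). Each scalar equation has the form $\dot\chi_i=\sigma^{-a_i}(\Upsilon_i-\chi_i)$ with $a_i\ge2$. With $m:=2\cdot6^N$, we replace $\Upsilon_i$ by $\tilde\Upsilon_i:=\operatorname{sat}_{\sigma^{-m}}\Upsilon_i$.

*A continuous realization.* Let $\nu:=m+\max_ia_i+1$. For $\sigma>0$, define $\Psi$ by

$$
\begin{aligned}
\chi_i&:=\operatorname{sat}_{2\sigma^{-m}}(\sigma^{-\nu}X_i),\\
\dot X_i&=-X_i+\sigma^\nu\chi_i+\sigma^{\nu-a_i}(\tilde\Upsilon_i-\chi_i)+\nu\sigma^{\nu-1}\dot\sigma\chi_i .
\end{aligned}
$$

All terms other than $-X_i$ are bounded by a constant times $\sigma(1+|\dot\sigma|)$. This proves item a.

Let $E:=\pm X_i-2\sigma^{\nu-m}$, and assume $\sigma_0\le1/(2m)$. Whenever $E>0$ and $\sigma>0$,

$$
\dot E\le-E-\sigma^{\nu-m-a_i}+2m\sigma^{\nu-m-1}\le-E,
$$

while $\dot E=-E$ when $\sigma=0$. Under the hypotheses of item b, it follows that $E\le0$. Thus $|X|\le2\sigma$ and, where $\sigma>0$,

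$$
\chi_i=\sigma^{-\nu}X_i,\qquad|\chi_i|\le2\sigma^{-m},\qquad\dot\chi_i=\sigma^{-a_i}(\tilde\Upsilon_i-\chi_i).
$$

The bound on $\dot v$ follows from (18) and $|\kappa_\sigma|\le c$. This proves item b.

*Item c.* On $J:=[t-\sigma(t)/2,t]$, the function $\sigma$ stays within a factor of two of $\sigma(t)$. Below, implied constants depend only on the plant, $K$, $c$, $N$ and $\varphi$. Divide $J$ into $2N+1$ equal pieces. We use two facts, valid for small $\sigma_0$.

First, let $a\ge2$ and $a'\ge0$ be fixed. Suppose that, from the beginning of some piece on,

$$
\dot E=\sigma^{-a}\big(-E+O(\sigma^{a'})\big)+O(\sigma^{-1})E,\tag{19}
$$

with $E$ initially bounded by a fixed power of $1/\sigma$. Then $E=O(\sigma^{a'})$ from the end of that piece on, because the integral of $\sigma^{-a}$ over a piece is at least a constant times $1/\sigma$.

Second, the entries of $p^l$ and of $p^lp^{l\top}-I$ have primitives on $J$ of size $O(\epsilon_l^3)$. Indeed, the frequencies $(2i-1)2^j$ are distinct, so the constant part of $p^lp^{l\top}$ is $I$. What remains is a bounded number of cosines with frequencies at least a constant times $\epsilon_l^{-3}$. Their amplitudes are $O(1)$, with derivatives $O(1/\sigma)$, and the bound follows by integration by parts.

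We now prove by induction on $l$ that, after $2l$ pieces, the estimates of order $l$ have error $O(\epsilon_l)$. Write $\epsilon:=\epsilon_l$ and $p:=p^l$. After $2l-2$ pieces we have $\hat\theta=\theta+O(\epsilon^6)$, with zero error if $l=1$. Also,

$$
u=\bar u+\epsilon p+O(\epsilon^6),\qquad \bar u:=u_0+\sum_{l'>l}\epsilon_{l'}p^{l'}=O(1),\qquad\dot{\bar u}=O(\epsilon^{-1}).
$$

Along admissible solutions, $A$, $B$ and their time derivatives are $O(1)$. Hence

$$
\dot\theta=D_0+O(\epsilon^6),\qquad D_0:=A+B(\bar u+\epsilon p)=O(1),\qquad\dot D_0=O(\epsilon^{-2}).
$$

Since $\hat\theta=O(1)$, the saturation in the equation for $\bar\theta$ is inactive. The variable $E:=\epsilon^{-4}(\theta-\bar\theta)-D_0$ satisfies

$$
D=D_0+E+O(\epsilon^2),\qquad \dot E=\epsilon^{-4}\big(-E+O(\epsilon^2)\big)+O(\sigma^{-1})E .
$$

By (19), one piece later $D=D_0+O(\epsilon^2)$.

From then on, the input of the filter $\hat B$ is $O(\epsilon^{-1})$, so it is not saturated. It equals

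$$
\epsilon^{-1}Dp^\top=B+\Xi+O(\epsilon),\qquad
\Xi:=\epsilon^{-1}(A+B\bar u)p^\top+B(pp^\top-I).
$$

Let $Q_1,Q_2=O(\epsilon^3)$ be primitives of $p^\top$ and $pp^\top-I$, and set

$$
Q:=\epsilon^{-1}(A+B\bar u)Q_1+BQ_2 .
$$

Then $Q=O(\epsilon^2)$ and $\dot Q=\Xi+O(\epsilon)$. The variable $E:=\hat B-B-\epsilon^{-1}Q$ therefore satisfies

$$
\dot E=\epsilon^{-1}\big(-E+O(\epsilon)\big).
$$

By (19), one piece later $\hat B=B+O(\epsilon)$, and so $\hat A=D-\hat Bu=A+O(\epsilon)$. This completes the induction.

On the last piece, $\hat\Theta=\Theta_N(z)+O(\sigma^2)$. By uniform continuity of $\kappa$ on compact sets, the input of (18) differs there from the constant $k(t,z(t))$ by a quantity that tends to zero uniformly with $\sigma(t)$. The same then holds for $\bar v(t)-k(t,z(t))$, and hence for $v(t)-k(t,z(t))$. This defines $\varpi$. $\blacksquare$
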